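# A Short Proof that Optimal Mistake Bound Learning is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Frances and Litman [FL98] proved that an optimal Mistake Bound learning algorithm, used as a subroutine, solves the VC-dimension problem in polynomial time. This paper gives a short, self-contained proof of their theorem.

The difficult step is a reduction from the VC-dimension to Littlestone's K-dimension. We obtain it from two observations. First, a decision tree gains nothing from adaptivity if the answers it receives are masked by a key that it reads only afterwards. Second, a counting argument lets one class test whether two classes have a decision tree in common. Like the original, the reduction is deterministic, many-one and polynomial-time.

## 1 Introduction

A learner is shown points one at a time and must guess the value of an unknown Boolean function at each of them. It knows only that the function belongs to a given class. In the Mistake Bound (MB) model of Littlestone [Lit88], the learner is judged by its number of wrong guesses in the worst case. Littlestone identified the best possible number as a combinatorial parameter of the class, the K-dimension, now usually called the Littlestone dimension.

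Can an efficient learner achieve this number? Frances and Litman [FL98] gave strong evidence that it cannot, even when the class is written out as a matrix. They showed that optimal learning is polynomially equivalent to computing the K-dimension, and that computing the VC-dimension [VC71] reduces to this task. The VC-dimension decision problem is complete for the class LOGNP, by a theorem of Papadimitriou and Yannakakis [PY96]. A polynomial-time optimal learner would therefore place all of LOGNP in P.

The contribution of this paper is a simpler reduction from the VC-dimension to the K-dimension. The reduction of [FL98] takes eight lemmas. It passes through two graph coloring problems, on spiders and on sparse spiders, and then analyzes the decision trees of perturbed "lean" classes. Ours takes two short lemmas, Lemmas 4 and 5, and needs neither the coloring problems nor the perturbation analysis. We use one class to force the order of the queries and a separate class to test for shattering, and join the two by counting.

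Later hardness proofs concern approximation. Manurangsi and Rubinstein [MR17] gave a randomized reduction from Label Cover, relying on a PCP theorem. Manurangsi [Man23] gave a simple randomized reduction from a gap biclique problem, whose hardness he derived from the Exponential Time Hypothesis and other assumptions. Neither paper reduces the VC-dimension to the K-dimension, and we know of no earlier proof of that result other than the original one.

Section 2 reduces the K-dimension to optimal learning, using a trimmed version of the construction in [FL98]. Section 3 contains the new reduction and the main theorems. Section 4 lists the ideas taken from earlier work. No proof below relies on a cited result.

## 2 Optimal Learning and the K-Dimension

We write $\{0,1\}^{<n}$ for the set of binary words of length less than $n$, $|v|$ for the length of a word, $uv$ for concatenation, and $\oplus$ for bitwise exclusive-or. Logarithms are to base 2.

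A *class* over a finite *point space* $X$ is a set $C$ of functions from $X$ to $\{0,1\}$. As an input, it is given by its $|C|\times|X|$ matrix. Put $C^{x=\delta}=\{c\in C : c(x)=\delta\}$. We identify a function with the set of points on which it is 1. Thus, when the point space is enlarged, an old function is 0 on the new points.

### 2.1 The Learning Model

An *MB learning algorithm* is a deterministic procedure that is given a nonempty class $C$, from which a target $f$ has been secretly chosen. In each round it is shown a point $x$, predicts $f(x)$, and then sees the true value.

**Definition 1:** The *mistake bound* of a learning algorithm on $C$ is its largest number of wrong predictions, over all targets and all sequences of points. The algorithm is *optimal* if on no class does another algorithm have a smaller mistake bound.

### 2.2 Decision Trees

**Definition 2:** An *$n$-tree* over $X$ is a map $T:\{0,1\}^{<n}\to X$. Its *vertices* are the words of length at most $n$, and its *leaves* are those of length $n$. A function $c$ *reaches* a vertex $v$ if $c(T(u))=\delta$ for every prefix $u\delta$ of $v$, where $\delta\in\{0,1\}$. We call $T$ an *$n$-decision tree of $C$* if every leaf is reached by a member of $C$.

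Note that a function reaches exactly one vertex at each depth.

**Definition 3:** The *K-dimension* $K(C)$ is the largest $n$ for which $C$ has an $n$-decision tree, with $K(\emptyset)=-1$. The *K-Dimension Problem* asks, given $C$ and an integer $k$, whether $K(C)\ge k$.

**Lemma 1:**

(a) In an $n$-decision tree of $C$, each vertex $v$ is reached by at least $2^{n-|v|}$ members of $C$, and by exactly that many if $|C|=2^n$. In particular, $|C|\ge 2^n$.

(b) For $d\ge0$, we have $K(C)>d$ iff some point $x$ satisfies $K(C^{x=0})\ge d$ and $K(C^{x=1})\ge d$.

(c) $K$ is monotone under inclusion, and is unchanged by adding points on which all members agree.

**Proof:** For (a), different leaves need different members. For (b), split a tree at its root, or join two trees under a new root. For (c), a decision tree of a class serves for any larger class, and it never queries a point on which all members agree. □

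### 2.3 Littlestone's Characterization

**Theorem 1** (Littlestone [Lit88])**:**

(a) Let $S\neq\emptyset$ consist of the members of $C$ consistent with the values revealed so far. Any learning algorithm can be forced to make $K(S)$ further mistakes.

(b) The algorithm that predicts at $x$ a value $\delta$ maximizing $K(S^{x=\delta})$ makes at most $K(C)$ mistakes.

Hence an optimal algorithm has mistake bound exactly $K(C)$.

**Proof:** For (a), walk down a $K(S)$-decision tree of $S$, contradicting every prediction. A member that reaches the final leaf is a valid target. For (b), Lemma 1(b) shows that each mistake lowers $K(S)$, which never becomes negative. □

### 2.4 Reducing K to Optimal Learning

As in [FL98], a call to a learning algorithm supplies a class and a point, and returns only the first-round prediction. A call counts as one step.

For classes $C$ and $D$ over disjoint point spaces, let $C\times D=\{c\cup d: c\in C,\ d\in D\}$.

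**Lemma 2** ([FL98])**:** If $C$ and $D$ are nonempty, then $K(C\times D)=K(C)+K(D)$.

**Proof:** Attaching a decision tree of $D$ to every leaf of a decision tree of $C$ gives "$\ge$". Running an optimal learner separately on each point space gives "$\le$", by Theorem 1. □

**Lemma 3** ([FL98])**:** The K-Dimension Problem can be solved in polynomial time with one call to any optimal MB learning algorithm.

**Proof:** Let $(C,k)$ be an instance. Assume $k\ge1$ and $2^k\le|C|$, as otherwise the answer is immediate. Take two copies $D_0,D_1$ of the product of $C$ with a copy of itself, and the class $Q$ of all subsets of a set of $2k$ points. Place these three classes on disjoint point spaces, add two new points $y,z$, and form, in polynomial time,

$$W=D_0\ \cup\ \{c\cup\{y\}:c\in D_1\}\ \cup\ \{q\cup\{z\}:q\in Q\}.$$

If $x$ is $y$ or a point of $D_0$ or $D_1$, then $W^{x=1}$ lies within one of the first two parts. Lemmas 1(c) and 2 then give

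$$K(W^{x=1})\le 2K(C). \tag{1}$$

The class $W^{z=0}$ vanishes on all other points, and $y$ splits it into two classes of dimension $2K(C)$. So Lemma 1 gives

$$K(W^{z=0})=2K(C)+1,\qquad K(W^{z=1})=2k.$$

These numbers have different parities. Let $d$ be the larger one.

Every point $x$ has a side $W^{x=\delta}$ of dimension less than $d$. For $z$, take the side of smaller dimension. For a point $x$ of $Q$, the side $W^{x=1}$ has only $2^{2k-1}$ members. For the remaining points, use (1). Hence $K(W)\le d$ by Lemma 1(b).

Now call the learner on $W$ and $z$. It must predict the side of dimension $d$. Otherwise we could contradict it and then force $d$ further mistakes, for a total exceeding $K(W)$. So it predicts 0 iff $2K(C)+1>2k$, that is, iff $K(C)\ge k$. □

Trying each $k\le\log|C|$ computes $K(C)$ from the decision problem. Theorem 1(b) and Lemma 3 therefore yield:

**Theorem 2** ([FL98])**:** Optimal MB learning and the K-Dimension Problem are polynomial-time reducible to each other.

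## 3 Reducing VC to K

**Definition 4:** A class $C$ *shatters* the points $x_1,\dots,x_k$ if every word in $\{0,1\}^k$ equals $c(x_1)\cdots c(x_k)$ for some $c\in C$. Such points are necessarily distinct. The *VC-dimension* $VC(C)$ is the largest $k$ for which $C$ shatters some $k$ points, with $VC(\emptyset)=-1$. The *VC-Dimension Problem* asks, given $C$ and an integer $k$, whether $VC(C)\ge k$.

The reduction goes through one intermediate problem.

**Definition 5:** The *Common Tree Problem*.

*Instance:* An integer $n\ge0$ and classes $A,B$ over the same point space, with $|A|=2^n$.

*Question:* Is some $n$-tree a decision tree of both $A$ and $B$?

In this section, "reducible" refers to deterministic polynomial-time many-one reductions.

### 3.1 Reducing VC to Common Trees

The class $A$ will force the tree to perform a binary search, which fixes the order of its queries. The class $B$ will answer the first $k$ queries with values of some $c\in C$ masked by a key $s$, and the last $k$ queries with the key itself. The tree thus has to commit to $k$ points before it sees the key.

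**Lemma 4:** The VC-Dimension Problem is reducible to the Common Tree Problem.

**Proof:** Let $(C,k)$ be an instance, with $C$ over $X$. If $k\le0$ or $2^k>|C|$, the answer is immediate and we output a fixed instance with that answer. Otherwise $X$ is nonempty. Put $n=2k$ and

$$Z=\{0,1\}^{<n}\times X.$$

Regard words of length $n$ as binary numbers. For $|v|<n$, those that begin with $v$ form an interval $I_v$, whose upper half starts at $\mu(v)=v10\cdots0$. Distinct words $v$ have distinct values $\mu(v)$.

Define the classes $A=\{a_w: w\in\{0,1\}^n\}$ and $B=\{b_{s,c}: s\in\{0,1\}^k,\ c\in C\}$ over $Z$ by

$$a_w(v,x)=1\iff w\ge\mu(v),$$

$$b_{s,c}(v,x)=\begin{cases}c(x)\oplus s_i&\text{if } |v|=i-1,\\ s_i&\text{if } |v|=k+i-1,\end{cases}\qquad(1\le i\le k).$$

Since $2^k\le|C|$, each class has at most $|C|^2$ members and $|Z|\le|C|^2|X|$. So the construction takes polynomial time.

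Call an $n$-tree $T$ a *search tree* if each label has the form $T(v)=(v,x_v)$, with $x_v\in X$ arbitrary.

*The $n$-decision trees of $A$ are exactly the search trees.* In a search tree, $a_w$ reaches the leaf $w$. So every search tree is a decision tree of $A$, and $|A|=2^n$.

Conversely, let $T$ be an $n$-decision tree of $A$. Suppose that the members reaching a non-leaf $v$ are the $a_w$ with $w\in I_v$, as is true at the root. By Lemma 1(a), the query $T(v)$ splits them evenly. The only threshold that bisects $I_v$ is $\mu(v)$, so $T(v)$ has the form $(v,x_v)$. The supposition then passes to the children of $v$, and by induction $T$ is a search tree.

*Some search tree is a decision tree of $B$ iff $VC(C)\ge k$.* Fix a search tree and a word $u\in\{0,1\}^k$. Let $x_1,\dots,x_k$ be the points $x_v$ at the proper prefixes $v$ of $u$, in order. For $t\in\{0,1\}^k$,

$$b_{s,c}\text{ reaches the leaf } ut\iff s=t\ \text{ and }\ c(x_1)\cdots c(x_k)=u\oplus t.$$

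As $t$ ranges over $\{0,1\}^k$, so does $u\oplus t$. Hence all leaves below $u$ are reached by members of $B$ iff $C$ shatters $x_1,\dots,x_k$. This proves "only if". For "if", take shattered points $x_1,\dots,x_k$, put $x_v=x_{|v|+1}$ whenever $|v|<k$, and choose the other $x_v$ arbitrarily. □

### 3.2 Reducing Common Trees to K

We replace each member of $A$ by a large cube with one corner missing. Any member of $B$ can supply the missing corner, but all of $B$ together is too small to replace a cube.

**Lemma 5:** The Common Tree Problem is reducible to the K-Dimension Problem.

**Proof:** Let $A,B$ be classes over $Z$ with $|A|=2^n$. Let $\ell$ be the least positive integer with $2^\ell>|B|$. Give each $a\in A$ its own set $Y_a$ of $\ell$ new points, and define

$$H=B\ \cup\ \{a\cup R:\ a\in A,\ \emptyset\ne R\subseteq Y_a\}.$$

This takes polynomial time, since $2^\ell\le2|B|+2$. We claim that

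$$A\text{ and }B\text{ have a common }n\text{-decision tree}\iff K(H)\ge n+\ell.$$

Suppose there is a common tree. At each leaf, choose $a\in A$ and $b\in B$ that reach it, and extend the tree by querying the $\ell$ points of $Y_a$ in turn. The members $a\cup R$ give all the nonzero sequences of answers, and $b$ gives the zero sequence. The result is an $(n+\ell)$-decision tree of $H$.

Conversely, take an $(n+\ell)$-decision tree of $H$, and let $T$ be the $n$-tree formed by its first $n$ levels of queries. By Lemma 1(a), every vertex of $T$, leaves included, is reached by at least $2^\ell$ members of $H$. We use this bound three times.

1. A point of $Y_a$ belongs to only $2^{\ell-1}$ members of $H$, so $T$ never queries it. Thus $T$ is a tree over $Z$, and $a\cup R$ reaches the same leaf as $a$.

2. Since $|B|<2^\ell$, every leaf is reached by some $a\cup R$, and hence by a member of $A$. There are $2^n$ leaves and $|A|=2^n$, so each leaf is reached by exactly one $a\in A$.

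3. This $a$ accounts for only $2^\ell-1$ members of $H$, so the leaf is also reached by a member of $B$.

Therefore $T$ is a decision tree of both $A$ and $B$. □

Composing Lemmas 4 and 5, we obtain:

**Theorem 3** ([FL98])**:** There is a deterministic polynomial-time many-one reduction from the VC-Dimension Problem to the K-Dimension Problem.

Together with Lemma 3, this gives the main theorem.

**Theorem 4** ([FL98])**:** The VC-Dimension Problem can be solved in polynomial time with one call to any optimal MB learning algorithm.

## 4 Acknowledgments

Theorems 2–4 are due to Frances and Litman, as are the parity trick and the two-copy gadget in Lemma 3. Section 3 keeps two further ideas of theirs. One is to duplicate the points of a class with a unique decision tree, so that the choice of a copy carries information. The other is to delete members from a class that has none to spare, so that counting forces substitutes to appear.

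The key bits in Lemma 4 play a role similar to the test-selection elements of [MR17], which must also be queried after a solution has been chosen. The masking is the classical one-time pad (see [Sha49]), and the link between thresholds and binary search is standard. As far as we know, the use of masking in this reduction and the passage through common trees are new.
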